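# How many greedy calls does pessimism need? The computational price of adapting to overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computation required for offline policy learning without uniform overlap. Pessimistic Policy Learning (PPL) attains suboptimality of order $\sqrt{d/(C_*T)}$ from $T$ samples, for a policy class of Natarajan dimension $d$, without knowing the overlap $C_*$ of the optimal policy. It is implemented by repeatedly calling a greedy solver, which maximizes an additive score over the class. We ask how many calls any learner needs to match this guarantee.

We show that the best learner with $k$ calls loses a factor of $(T/d)^{1/(4k+2)}$, up to logarithms and powers of $k$. In particular, every single-score method loses a factor of about $(T/d)^{1/6}$. Matching PPL up to logarithmic factors takes $\Theta(\log T/\log\log T)$ calls, whereas one call suffices when $C_*$ is known. More generally, the guarantee of any $k$-call learner is matched, at all overlap levels simultaneously, by a $k$-point grid search over one smoothing parameter. The lower bound allows arbitrary adaptive calls and outputs outside the class, and it holds for two actions and i.i.d. data. We also prove that a small change to the majorization heuristic proposed for PPL gives it the guarantee of the exact optimizer.

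## 1 Introduction

Offline policy learning uses logged data to choose a decision rule from a class $\Pi$. Its standard tool is empirical welfare maximization (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). One assigns a score $\Gamma_t(a)$ to each unit and action, and maximizes $\sum_t\Gamma_t(\pi(X_t))$ over $\pi\in\Pi$. Solvers such as policy tree search (Sverdrup et al., 2020) are built for this problem. We refer to one use of a solver as a *greedy call*.

Jin, Ren, Yang and Wang (2022) showed that, once point estimates are replaced with lower confidence bounds, only the optimal policy $\pi^*$ needs to be well explored. If $\Pi$ has Natarajan dimension $d$ and the actions of $\pi^*$ have propensity at least $C$, their algorithm PPL has suboptimality of order

$$v(C):=\sqrt{\frac{d}{CT}}$$

up to logarithmic factors. This rate is minimax optimal, and PPL attains it for every $C$ without being told $C$. They call this the oracle property.

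The PPL objective is not additive. Jin et al. approximate it by a sequence of greedy calls and leave the theory of that procedure open. Later work obtains pessimism from a single call (Wang et al., 2024; Gabbianelli et al., 2024), but the rate $v(C)$ then requires a parameter that depends on $C$. This leads to the following question.

*Can a better score, or a few well-chosen calls, deliver the oracle property?*

### 1.1 Pessimism under a budget of calls

We show that no bounded number of calls can, and we determine the loss for every budget. Table 1 places the result among existing guarantees.

| Method | Calls | Needs $C$ | Suboptimality |
|---|---|---|---|
| Exact PPL (Jin et al., 2022) | not additive | no | $v(C)$ |
| Tuned score (Gabbianelli et al., 2024) | $1$ | yes | $v(C)$ |
| Untuned score (Gabbianelli et al., 2024) | $1$ | no | $C^{-1/2}\,v(C)$ |
| **Best possible learner (this work)** | $k$ | no | $(T/d)^{1/(4k+2)}\,v(C)$ |

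*Table 1. Rates up to logarithms and powers of $k$. For results on finite classes, read $d=\log|\Pi|$. The last row gives the smallest multiple of $v(C)$ that can be guaranteed for all $C$ at once, with failure probability below $1/(2k+2)$.*

### 1.2 Preview of contributions

(i) **A lower bound for all learners** (Theorem 4.2). Each accuracy target at an overlap level determines an interval. A learner with $k$ calls cannot meet $k+1$ targets whose intervals are separated.

(ii) **A description of all attainable rates** (Theorem 4.3). Up to the factors suppressed in Table 1, the best rates attainable with $k$ calls are the functions

$$\psi_\epsilon(C):=\min\Big\{1,\ \min_{i\le k}\Big(\epsilon_i+\frac{v(C)^2}{\epsilon_i}\Big)\Big\},\qquad \epsilon\in(0,\infty)^k. \tag{1}$$

(iii) **The price of a budget** (Corollary 4.4). The optimal loss relative to PPL has exponent $1/(4k+2)$. A polylogarithmic loss requires, and is achieved with, $\Theta(\log T/\log\log T)$ calls.

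(iv) **A guarantee for majorization** (Proposition 5.1). If its two penalties are placed under one square root, the iterative heuristic of Jin et al. has the oracle property.

## 2 Background

### 2.1 Data collecting process

We follow the setting of Jin et al. (2022). The action set $\mathcal A$ has $K\ge2$ elements. At time $t\in[T]$, a context $X_t\sim\mathbb P_X$ is drawn independently of the history $\mathcal H_t$. An action $A_t$ is drawn from a known behavior policy $e_t(X_t,\cdot\mid\mathcal H_t)$. The reward $Y_t\in[0,1]$ has conditional mean $\mu(X_t,A_t)$. The data are *batched* if $e_t\equiv e$ is fixed.

### 2.2 Policy learning and the performance metric

A policy $\pi:\mathcal X\to\mathcal A$ has value $Q(\pi)=\mathbb E[\mu(X,\pi(X))]$. Let $\pi^*$ maximize $Q$ over $\Pi$. The suboptimality of $\hat\pi$ is $\mathcal L(\hat\pi)=Q(\pi^*)-Q(\hat\pi)$. Writing $e_t(\pi)=e_t(X_t,\pi(X_t)\mid\mathcal H_t)$, two of the deviation terms in the PPL penalty are

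$$V_{\rm s}(\pi)^2=\frac1{T^2}\sum_{t=1}^T\frac{\mathbf 1\{A_t=\pi(X_t)\}}{e_t(\pi)^2},\qquad V_{\rm p}(\pi)^2=\frac1{T^2}\sum_{t=1}^T\frac1{e_t(\pi)}\ \ge\ \frac1T .$$

We assume that $\Pi$ has Natarajan dimension at most $d$. It therefore realizes at most $(TK^2)^d$ action vectors on any $T$ contexts (Natarajan, 1989). For $K=2$, this dimension is the VC dimension. Suprema over $\Pi$ are assumed measurable.

### 2.3 Access to the policy class

**Definition 2.1.** A *greedy call* submits finitely many contexts $x_i\in\mathcal X$ with scores $\Gamma_i\in\mathbb R^{\mathcal A}$. It receives a policy in $\arg\max_{\pi\in\Pi}\sum_i\Gamma_i(\pi(x_i))$. A *$k$-call learner* is given the data, the behavior policies, $\mathcal X$ and $d$. It accesses $\Pi$ only through at most $k$ greedy calls, and it outputs a policy $\hat\pi$.

The learner may randomize and may compute without limit between calls. Each call may depend on all the data and all earlier responses, and may involve contexts outside the sample. Responses are revealed as functions on all of $\mathcal X$. The output need not belong to $\Pi$. Our upper bounds allow arbitrary tie-breaking by the solver, and our lower bounds hold for lexicographic tie-breaking.

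**Definition 2.2.** A learner *attains the rate* $\varphi:(0,1/2]\to(0,\infty)$ *at level* $\delta$ if
$$\mathbb P\big(\mathcal L(\hat\pi)>\varphi(C)\big)\le\delta$$
for every $C$ and every batched two-action instance of dimension at most $d$ with $\inf_x e(x,\pi^*(x))\ge C$.

This asks for less than PPL provides, since PPL competes with every well-explored policy in $\Pi$. Our lower bounds therefore also apply to that stronger guarantee.

### 2.4 Related work

*Pessimism through additive scores.* Wang et al. (2024) obtain pessimism with one call by penalizing a multiple of $V_{\rm p}^2$. Gabbianelli et al. (2024) use the implicit exploration estimator of Neu (2015) and remove all dependence on uniform overlap. Sakhi et al. (2024) and Ryu et al. (2025) study further score functions. Ryu et al. also give a tuning-free method for classes that can be enumerated, while their learning objective keeps a hyperparameter. These are the closest works to ours. We are not aware of an earlier lower bound on the number of calls needed to remove the tuning.

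*Variance penalization.* Swaminathan and Joachims (2015) optimize a variance-penalized objective by iterated majorization, with convergence to a local optimum. Jin et al. (2022) adapt that scheme to tree search. Section 5 gives a statistical guarantee for an iteration of this type.

*Oracle complexity and adaptation.* Lower bounds for learners with black-box optimization access are known in online learning (Hazan and Koren, 2016; Attias et al., 2026) and in multicalibration (Okoroafor, 2026). Carmon and Hinder (2024) study a statistical price of adaptation in convex optimization. The price here is computational, because exact PPL does not pay it.

## 3 Pessimism from greedy calls

### 3.1 What makes adaptation difficult?

The quantity $V_{\rm p}(\pi)^2$ is additive over units, but a pessimistic penalty involves its square root. The identity

$$\sqrt d\,V_{\rm p}(\pi)=\min_{\epsilon>0}\frac12\Big(\epsilon+\frac{d\,V_{\rm p}(\pi)^2}{\epsilon}\Big)$$

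writes the penalty as a minimum of additive ones. Each of these is accurate only for policies with $\sqrt d\,V_{\rm p}(\pi)\approx\epsilon$. This suggests making one call per scale.

A general learner has many other options. It knows which contexts have which propensities, so it could rescale them separately and probe all scales in one call. It could use earlier responses to search over scales by bisection. It could also splice several responses into a policy outside $\Pi$. A lower bound must rule out all of these.

### 3.2 Construction of the grid learner

Fix $\delta\in(0,1)$ and $\epsilon_1,\dots,\epsilon_k>0$, and set

$$\Lambda=d\log(TK^2)+\log(4k/\delta),\qquad \gamma_i=\frac{\Lambda}{T\epsilon_i},\qquad \hat Q_i(\pi)=\frac1T\sum_{t=1}^T\frac{Y_t\,\mathbf 1\{A_t=\pi(X_t)\}}{e_t(\pi)+\gamma_i}.$$

For each $i$, one greedy call gives $\pi_i\in\arg\max_\Pi\hat Q_i$. The *grid learner* outputs the $\pi_i$ with the largest value of $\hat Q_i(\pi_i)-\epsilon_i$. Its calls can be made in parallel.

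## 4 Learning with a budget of calls

### 4.1 Suboptimality upper bound

**Theorem 4.1.** For batched or adaptively collected data, with probability at least $1-\delta$, the grid learner satisfies

$$Q(\pi)-Q(\hat\pi)\le 6\min_{i\le k}\Big(\epsilon_i+\frac{\Lambda\,V_{\rm p}(\pi)^2}{\epsilon_i}\Big)\qquad\text{for all }\pi\in\Pi .$$

In particular, it attains the rate $6(\Lambda/d)\,\psi_\epsilon$ at level $\delta$.

This theorem serves as the benchmark, and we claim no novelty for it. Its proof, in Appendix C.1, combines the analysis of Neu (2015) and Gabbianelli et al. (2024) with the conditioning on contexts used by Jin et al. (2022). Grid search followed by pessimistic selection also appears in the experiments of Wang et al. (2024).

### 4.2 Grid search is optimal

Let $\kappa_J=c_0J^5\log(3T)$, where $c_0$ is an absolute constant specified in Appendix A.

By Theorem 4.1, a call at scale $\epsilon$ achieves accuracy about $\Delta$ at overlap $C$ when $\epsilon$ lies in the interval $[v(C)^2/\Delta,\ \Delta]$. Our main result shows that separated intervals require separate calls, whatever form the calls take.

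**Theorem 4.2.** Let $d\ge9$ and $J>k\ge1$. Suppose $C_1,\dots,C_J\in(0,1/2]$ and $\Delta_1,\dots,\Delta_J$ satisfy

$$v(C_j)\le\Delta_j\le\frac1{\kappa_J}\quad(1\le j\le J),\qquad \kappa_J\,\Delta_{j-1}\le\frac{v(C_j)^2}{\Delta_j}\quad(2\le j\le J). \tag{2}$$

Then for every $k$-call learner there are an index $j$ and a batched two-action instance of dimension at most $d$, with $\inf_xe(x,\pi^*(x))\ge C_j$, on which

$$\mathbb P\big(\mathcal L(\hat\pi)>\Delta_j\big)\ge\frac12\Big(1-\frac kJ\Big).$$

This holds even if the learner knows $\mathbb P_X$.

The proof is in Appendix A. It uses $J$ instances with the same data distribution. Each policy class consists of a common family of decoys and one good policy $U_j$, which gains on contexts of overlap $C_j$.

The key step is to give $U_j$ a *ballast*: a deliberate loss on better-explored contexts, costing at most half its gain. A call that ranks $U_i$ above the decoys must penalize low rewards heavily at overlap $C_i$. The same call then penalizes the ballast of every $U_j$ with $j>i$, and pushes those policies below the decoys. Each call can therefore find at most one of the $J$ good policies.

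The next theorem turns this into a converse of Theorem 4.1. It considers rates no faster than the minimax order $\min\{1,v\}$.

**Theorem 4.3.** Let $d\ge9$ and $\delta<1/(2k+2)$. If a $k$-call learner attains a rate $\varphi\ge\min\{1,v\}$ at level $\delta$, then there is $\epsilon\in(0,1]^k$ such that

$$\psi_\epsilon(C)\le2\kappa_{k+1}\,\varphi(C)\qquad\text{for all }C\in(0,1/2].$$

Hence a grid learner with $k$ calls attains the rate $12\kappa_{k+1}(\Lambda/d)\,\varphi$.

Let $\rho_k$ be the infimum of all $\rho\ge1$ such that some $k$-call learner attains the rate $\rho\,v$ at level $\delta$.

**Corollary 4.4.** Let $9\le d\le T$.

(a) If $\delta<1/(2k+2)$, then
$$\frac1{\kappa_{k+1}}\Big(\frac T{2d}\Big)^{\frac1{4k+2}}\ \le\ \rho_k\ \le\ 12\sqrt{\frac\Lambda d}\,\Big(\frac Td\Big)^{\frac1{4k+2}} .$$

(b) For any $\delta<1/4$, the same upper bound holds, and $\rho_k\ge\kappa_{2k}^{-1}(T/2d)^{1/(8k-2)}$. Consequently, for fixed $d$ and $\delta$, making $\rho_k$ polylogarithmic in $T$ takes $\Theta(\log T/\log\log T)$ calls.

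Both results are proved in Appendix B.

**Remark 4.5 (Single scores).** The case $k=1$ covers every method that computes scores from the data and maximizes them once. This includes clipping, trimming, shrinkage, doubly robust scores and additive penalties, with any data-driven tuning that does not consult $\Pi$. All of them lose a factor of about $(T/d)^{1/6}$ at some overlap level.

Suppose further that such a method attains $\sqrt{d/T}$ at $C=1/2$. Theorem 4.3 then forces $\epsilon_1\lesssim\sqrt{d/T}$, and hence $\varphi(C)\gtrsim\min\{1,C^{-1}\sqrt{d/T}\}$, up to logarithms. The linear dependence on $1/C$ in existing untuned bounds is thus unavoidable with one call.

## 5 Practical algorithms

Algorithm 1 of Jin et al. (2022) starts from the greedy policy and repeatedly linearizes the two square roots in $V_{\rm s}+V_{\rm p}$. We analyze the variant with the single penalty

$$W(\pi)=\big(V_{\rm s}(\pi)^2+V_{\rm p}(\pi)^2\big)^{1/2}.$$

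Let $\hat Q$ be their augmented inverse-propensity-weighting estimator,

$$\hat Q(\pi)=\frac1T\sum_{t=1}^T\hat\Gamma_t(\pi),\qquad \hat\Gamma_t(\pi)=\hat\mu_t(X_t,\pi(X_t))+\frac{\mathbf 1\{A_t=\pi(X_t)\}}{e_t(\pi)}\big(Y_t-\hat\mu_t(X_t,\pi(X_t))\big),$$

where $\hat\mu_t$ takes values in $[0,1]$ and is determined by $\mathcal H_t$. Start from $\pi_0\in\arg\max_\Pi\hat Q$ and iterate

$$\pi_{i+1}\in\arg\max_{\pi\in\Pi}\Big\{\hat Q(\pi)-\frac{\beta\,W(\pi)^2}{2W(\pi_i)}\Big\}. \tag{3}$$

Each step is one greedy call. Stop at the first $i$ with $W(\pi_{i+1})>W(\pi_i)/2$, and output $\hat\pi=\pi_{i+1}$.

**Proposition 5.1.** Suppose all propensities are at least a constant $\underline e\in(0,1]$. Let $k=\lfloor\log_2(1/\underline e)\rfloor+3$, define $\Lambda$ with this $k$, and take $\beta\ge28\sqrt\Lambda$. For batched or adaptively collected data, the iteration stops within $k$ calls. With probability at least $1-\delta$,

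$$Q(\pi)-Q(\hat\pi)\le\tfrac74\,\beta\,W(\pi)\qquad\text{for all }\pi\in\Pi .$$

The proof is in Appendix C.2. It relies on the greedy initialization and does not require the iteration to reach a global optimum.

The floor $\underline e$ enters the statistical bound only through $\log\log(1/\underline e)$. If propensities decay at most polynomially, the iteration makes $O(\log T)$ calls. The instances behind Corollary 4.4 have propensities at least $1/T$, so this count is optimal up to a factor $\log\log T$.

## Discussion

Adapting to the overlap of the optimal policy costs only logarithmic factors in accuracy, but it cannot be done with a bounded number of greedy calls. For every budget, a parallel grid search is essentially the best use of the solver. Two questions remain.

**Structured classes.** The lower bound concerns learners that treat the solver as a black box. An algorithm designed for a particular known class may do better by modifying the solver itself.

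**Finer rates.** We have not optimized constants, logarithms or powers of $k$. We do not know whether matching PPL up to a constant factor requires order $\log T$ calls. When $k$ is large compared with $1/\delta$, our bounds place the exponent only between $1/(8k-2)$ and $1/(4k+2)$.

## A Proof of Theorem 4.2

Take $\mathcal A=\{0,1\}$ and a finite context space. Identify a policy with the set $S$ on which it plays action 1. A greedy call then amounts to a weight function $w:\mathcal X\to\mathbb R$, and it returns a maximizer of $w(S)=\sum_{x\in S}w(x)$.

Number the contexts $1,2,\dots$. Lexicographic tie-breaking is equivalent to adding $\eta2^{-x}$ to $w(x)$, for a sufficiently small $\eta=\eta(w)>0$. We may therefore assume that distinct sets always have distinct weights.

### Step I: Parameters

Write $v_j=v(C_j)$, $\kappa=\kappa_J$ and $\ell=\log(3T)$. Let $c_1=10^9$ and $c_0=160c_1$. Set $n=200J$ and $s=\lfloor(d-1)/8\rfloor\ge d/16$, and define

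$$h_j=24Jn\Delta_j,\qquad R_j=\Big\lceil \frac{c_1J^2\ell\,\Delta_j^2}{v_j^2}\Big\rceil,\qquad m_j=sR_j,\qquad r_j=20J^3R_j,\qquad \lambda_j=\frac{TC_j}{Jnm_j}.$$

Condition (2) gives $\Delta_{j-1}\le\Delta_j/\kappa$ and $v_{j-1}\le v_j/\kappa$. In particular, $C_1>\dots>C_J$. We will use

$$h_j\le\frac1{400\,\ell},\qquad \lambda_jh_j^2\le\frac1{400\,\ell},\qquad r_j\sum_{i<j}h_i\le\frac{h_j}2,\qquad \sum_jm_j\le T. \tag{4}$$

The first bound follows from $\Delta_j\le1/\kappa$. For the second, $TC_j=d/v_j^2$ gives

$$\lambda_jh_j^2=\frac{576Jn\,d\,\Delta_j^2}{sR_jv_j^2}\le\frac{576\cdot200\cdot16}{c_1\ell}.$$

Since $\Delta_j\ge v_j$, we have $R_j\le2c_1J^2\ell\Delta_j^2/v_j^2$. Also $\sum_{i<j}\Delta_i\le2\Delta_{j-1}\le2v_j^2/(\kappa\Delta_j)$. Hence $r_j\sum_{i<j}\Delta_i\le80c_1\Delta_j/c_0=\Delta_j/2$, which is the third bound. Finally, $m_j\le c_1J^2\ell\,T/\kappa^2\le T/J$.

### Step II: The instances

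*Contexts and propensities.* Let $M$ be a large common multiple of $m_1,\dots,m_J$. The context space consists of $J$ *strata*, each with $M$ contexts, and $\mathbb P_X$ is uniform. Stratum $j$ is divided into $m_j$ *sites* of equal size. On stratum $j$, set $e(x,1)=C_j$. All of this is known to the learner.

*Hidden labels and rewards.* Each context independently receives three independent uniform labels:

- a *zone* in $\{0,\dots,n-1\}$;
- a *color* in $\{1,2,3\}$;
- a *mark* $\xi(x)\in[0,1]$.

Action 0 always pays $1/2$. Action 1 pays $1$ at color 1 and pays $0$ at colors 2 and 3. Let $\sigma(x)=1$ at color 1 and $\sigma(x)=-1$ otherwise. The gain of a policy is then

$$g(S):=Q(S)-\frac12=\frac1{2JM}\sum_{x\in S}\sigma(x).$$

*Blocks and lists.* For each stratum $i$, fix disjoint subintervals $I_{i,j,b}\subset[0,1]$ of length $h_i$, indexed by $j>i$ and $b\in[r_j]$. They fit because (4) gives $h_i\sum_{j>i}r_j\le\sum_jh_j/2\le h_J\le1$. The *block* $B^z_{i,j,b}$ consists of the contexts in zone $z$ and stratum $i$ with color 3 and mark in $I_{i,j,b}$.

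Each zone $z$ has an ordered list with two parts:

1. its contexts of color 1 or 2 with mark at most $1/2$, sorted by stratum, then site, then mark;
2. the contexts of its blocks $B^z_{i,j,b}$, sorted by $j$, then $i$, then $b$, then mark.

A *piece* of zone $z$ is a union of at most $s$ intervals of this list. The empty set is a piece.

*Policy classes.* Let $\Pi_0$ consist of all unions of four pieces from four distinct nonzero zones. Zone 0 is reserved for the good policies. Within zone 0, define

$$N_j=\{\text{stratum } j,\ \text{color 1 or 2},\ \xi\le1/2\},\qquad B_j=\{\text{stratum } j,\ \text{color 2},\ \xi\le h_j\},$$

$$G_j=N_j\setminus B_j,\qquad Z_j=\bigcup_{i<j}\ \bigcup_{b\le r_j}B^0_{i,j,b},\qquad U_j=G_j\cup Z_j .$$

The set $G_j$ gains by omitting the low-reward contexts $B_j$. The set $Z_j$ is the ballast. Both $N_j$ and $Z_j$ are intervals of the list of zone 0.

Instance $j$ has the policy class $\Pi_j=\Pi_0\cup\{U_j\}$. After the lists are concatenated, every member of $\Pi_0$ is a union of at most $4s$ intervals. So $\Pi_0$ has VC dimension at most $8s$, and $\Pi_j$ has VC dimension at most $8s+1\le d$. The policy $U_j$ plays action 1 only in strata $i\le j$, so all its actions have propensity at least $C_j$.

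### Step III: The reference run and policy values

We place all runs on one probability space, with the same labels, data and internal randomness. The *reference run* is the run of the learner with a solver for $\Pi_0$. Denote its output by $\hat S$. For each of its calls $w$, write

$$\tau=\max_{S\in\Pi_0}w(S)\ge0,\qquad \theta=\tau/4 .$$

Let $\mathcal R$ be the event that $\max_{S\in\Pi_0}g(S)\le\Delta_1/2$ and $g(U_j)>3\Delta_j/2$ for all $j$. It depends only on the labels. On $\mathcal R$, the policy $U_j$ is the unique optimal policy in $\Pi_j$.

**Lemma A.1.** For sufficiently large $M$, chosen independently of the learner, $\mathbb P\big(\mathcal R\cap\{g(\hat S)\le\Delta_1/2\}\big)\ge0.99$.

*Proof.* By the law of large numbers and (4), as $M\to\infty$,

$$g(U_j)\ \xrightarrow{\ \mathbb P\ }\ \frac{h_j-r_j\sum_{i<j}h_i}{6Jn}\ \ge\ \frac{h_j}{12Jn}=2\Delta_j .$$

Next, condition on all zones, all marks, and the set of contexts of color 3. This fixes the lists and $\Pi_0$. The remaining contexts have independent Rademacher signs. Contexts of color 3 only lower a sum of signs, so the sum over an interval is at most a difference of two partial sums of a simple random walk of length at most $JM$. Kolmogorov's maximal inequality gives $\max_{\Pi_0}g=O_{\mathbb P}(s/\sqrt{JM})$.

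Finally, condition also on the data and the learner's randomness. This fixes $\hat S$ and reveals at most $T$ of the Rademacher signs. The others remain independent and symmetric. By Chebyshev's inequality, $g(\hat S)\le T/(2JM)+O_{\mathbb P}(1/\sqrt{JM})$, uniformly over learners. ∎

### Step IV: Three properties of the calls

Call a context *observed* if it appears in the data with action 1. Let $\mathcal F$ be generated by the data, the learner's randomness, all zones, and all labels outside zone 0. The reference run is $\mathcal F$-measurable.

The pairs $(X_t,A_t)$ are independent of the labels. Hence, given $\mathcal F$, the colors and marks in zone 0 are independent, and the marks are uniform. The color of a context in zone 0 is:

- uniform on $\{1,2,3\}$ if the context is unobserved;
- equal to 1 if reward 1 was observed;
- uniform on $\{2,3\}$ if reward 0 was observed.

The first lemma is a leave-one-out argument of the kind used by Gärtner and Welzl (2001). It accounts for the adaptivity of the calls.

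**Lemma A.2.** With probability at least $1-1/50$, every call of the reference run satisfies $w(P)\le\theta$ for every piece $P$ of zone 0.

*Proof.* Define $\Pi_+$ like $\Pi_0$, but allowing zone 0, and run the learner with $\Pi_+$. Permuting the names of the zones preserves the law of the labels. It leaves $\Pi_+$ and the data unchanged, and therefore also the responses. The responses meet at most $4k$ zones in total, so they meet zone 0 with probability at most $4k/n\le1/50$.

Suppose they do not. Then every response lies in $\Pi_0\subseteq\Pi_+$. By induction over the calls, this run coincides with the reference run, and $\tau=\max_{\Pi_+}w$ at each call.

The response is a disjoint union of four pieces from nonzero zones, and one of these has weight at most $\tau/4$. Replacing that piece with $P$ gives a member of $\Pi_+$, whose weight cannot exceed $\tau$. Hence $w(P)\le\tau/4$. ∎

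**Lemma A.3.** With probability at least $1-1/20$, the following holds for every call of the reference run and all $i<j$. At least $2R_j$ of the blocks $B^0_{i,j,1},\dots,B^0_{i,j,r_j}$ have weight at most $w(B_i)$.

*Proof.* Given $\mathcal F$, each context of zone 0 is equally likely to have color 2 or color 3. A zone-0 context in stratum $i$ therefore has the same probability of belonging to each of the $r_j+1$ disjoint sets $B_i,B^0_{i,j,1},\dots,B^0_{i,j,r_j}$. Contexts are conditionally independent and $w$ is $\mathcal F$-measurable, so the weights of these sets are conditionally exchangeable.

Among any $r_j+1$ numbers, at most $2R_j$ have fewer than $2R_j$ of the others at or below them. The failure probability for one call and one pair is thus at most $2R_j/(r_j+1)\le1/(10J^3)$. There are at most $J^3/2$ choices of call and pair. ∎

The third lemma uses the fact that one site contains too few observations to distinguish $G_j$ from an interval of the list. Its coupling is in the spirit of Haghtalab et al. (2021).

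**Lemma A.4.** With probability at least $1-1/15$, every call of the reference run satisfies $w(G_j)\le2R_j\theta$ for all $j$.

*Proof.* Fix a site $q$ in stratum $j$, and write $h=h_j$. Define

$$G_{(q)}=G_j\cap q,\qquad D_q=\{x\in N_j\cap q:\ \xi(x)\le(1-h)/2\}.$$

Each $D_q$ is an interval of the list of zone 0. Stratum $j$ has $sR_j$ sites, so its sets $D_q$ of positive weight can be grouped into at most $R_j$ pieces. By Lemma A.2, with probability at least $49/50$,

$$\sum_{q\text{ in stratum }j}\max\{w(D_q),0\}\le R_j\theta\qquad\text{for every call and every }j. \tag{5}$$

*Comparing the two laws.* Given $\mathcal F$, each of $G_{(q)}$ and $D_q$ includes the zone-0 contexts of $q$ independently, with the following probabilities.

| Context | In $G_{(q)}$ | In $D_q$ |
|---|---|---|
| unobserved | $(1-h)/3$ | $(1-h)/3$ |
| observed reward 1 | $1/2$ | $(1-h)/2$ |
| observed reward 0 | $(1-2h)/4$ | $(1-h)/4$ |

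Let $P_q$ and $P'_q$ be the conditional laws of $G_{(q)}$ and $D_q$, and let $L_q=dP_q/dP'_q$. Let $\nu_q$ be the number of observed zone-0 contexts in $q$. Then $L_q$ is a product of $\nu_q$ factors. Under $P'_q$, these factors are independent, have mean one, and lie in $[1-2h,1+2h]$. The inequality $y\le\exp(y-1)$ and Hoeffding's lemma give

$$\mathbb E\big[L_q(G_{(q)})^{8\ell}\mid\mathcal F\big]=\mathbb E\big[L_q(D_q)^{8\ell+1}\mid\mathcal F\big]\le\exp\big(162\,\ell^2h^2\nu_q\big).$$

The variable $\nu_q$ is stochastically dominated by a binomial with mean $\lambda_j$. By (4), $162\ell^2h^2\le1$. Using $\exp(y)-1\le2y$ on $[0,1]$, and then (4) again,

$$\mathbb E\big[L_q(G_{(q)})^{8\ell}\big]\le\exp\big(324\,\ell^2h^2\lambda_j\big)\le\exp(\ell).$$

Markov's inequality yields $\mathbb P(L_q(G_{(q)})>2)\le\exp(\ell)\,2^{-8\ell}\le\exp(-4\ell)\le1/(81T)$. There are at most $T$ sites. So with probability at least $80/81$, we have $L_q(G_{(q)})\le2$ at every site.

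*Coupling.* Work conditionally on $\mathcal F$ and independently across sites. Let $\tilde P_q$ be the restriction of $P_q$ to $\{L_q\le2\}$, and write its mass as $1-\alpha_q$. Then

$$P''_q=\frac{2P'_q-\tilde P_q}{1+\alpha_q}$$

is a probability measure. Form two random sets. The first equals $G_{(q)}$ if $L_q(G_{(q)})\le2$, and is a fresh draw from $P''_q$ otherwise. The second is a fresh draw from $P''_q$. Their laws sum to $\tilde P_q+(1+\alpha_q)P''_q=2P'_q$.

Name the two sets $D^1_q,D^2_q$ in a uniformly random order. Each of the families $(D^1_q)_q$ and $(D^2_q)_q$ then has the same conditional law as $(D_q)_q$. The calls and their thresholds are $\mathcal F$-measurable, so each family satisfies (5) with probability at least $49/50$.

Outside an event of probability $2/50+1/81<1/15$, both families satisfy (5), and $G_{(q)}\in\{D^1_q,D^2_q\}$ for every $q$. Summing over the sites of stratum $j$ gives $w(G_j)\le2R_j\theta$. ∎

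### Step V: Each call finds at most one good policy

Work on the intersection of the events in Lemmas A.1–A.4, which has probability greater than $1/2$. Say that a call of the reference run *exposes* $j$ if $w(U_j)>\tau$.

Suppose a call exposes $i$. Since $N_i$ and $Z_i$ are pieces of zone 0, Lemma A.2 gives

$$4\theta<w(U_i)=w(N_i)-w(B_i)+w(Z_i)\le2\theta-w(B_i).$$

Thus $w(B_i)<-2\theta$.

Now let $j>i$. By Lemma A.3, the interval $Z_j$ contains $2R_j$ blocks of weight at most $-2\theta$ each. Removing them leaves at most $2R_j+1$ disjoint intervals, each of weight at most $\theta$ by Lemma A.2. Therefore

$$w(Z_j)\le-4R_j\theta+(2R_j+1)\theta=(1-2R_j)\theta .$$

Together with Lemma A.4, this gives $w(U_j)=w(G_j)+w(Z_j)\le\theta\le\tau$. So the call does not expose $j$. Each call exposes at most one index, and at least $J-k$ indices are never exposed.

If $j$ is never exposed, induction over the calls shows that the run with $\Pi_j$ coincides with the reference run. Its output is then $\hat S$, and its suboptimality is

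$$\mathcal L_j=g(U_j)-g(\hat S)>\tfrac32\Delta_j-\tfrac12\Delta_1\ge\Delta_j .$$

Consequently,

$$\sum_{j=1}^J\mathbb P\big(\mathcal R\cap\{\mathcal L_j>\Delta_j\}\big)\ge\frac{J-k}2 .$$

Averaging over $j$ and over the labels gives an index $j$ and a fixed labeling in $\mathcal R$ for which the failure probability is at least $\frac12(1-k/J)$. In that instance $\pi^*=U_j$, whose actions have propensity at least $C_j$. This proves Theorem 4.2. ∎

## B Proofs of the optimality results

### B.1 Proof of Theorem 4.3

Let $\kappa=\kappa_{k+1}$. For every $C$ with $\varphi(C)\le1/\kappa$, we have $\varphi(C)\ge v(C)$, and we define the interval

$$I(C)=\Big[\frac{v(C)^2}{\kappa\,\varphi(C)},\ \varphi(C)\Big]\subset(0,1].$$

Suppose $k+1$ of these intervals were pairwise disjoint. Ordered from left to right, they would satisfy (2) with $\Delta_j=\varphi(C_j)$. Theorem 4.2 would then give failure probability at least $1/(2k+2)>\delta$, a contradiction.

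Every finite subfamily can therefore be met by $k$ points, by the classical greedy argument. Repeatedly select the smallest right endpoint and discard the intervals containing it. The intervals whose endpoints are selected are pairwise disjoint, so this stops within $k$ steps.

For each $C$, the set of $\epsilon\in[0,1]^k$ with a coordinate in $I(C)$ is closed. By compactness, a single $\epsilon$ meets all the intervals. Any zero coordinate can be replaced by 1.

If $\epsilon_i\in I(C)$, then $\epsilon_i+v(C)^2/\epsilon_i\le(1+\kappa)\varphi(C)$. If instead $\varphi(C)>1/\kappa$, then $\psi_\epsilon(C)\le1<\kappa\varphi(C)$. This proves the first claim, and the second follows from Theorem 4.1. ∎

### B.2 Proof of Corollary 4.4

*Upper bound.* Let $\rho=(T/d)^{1/(4k+2)}$ and $\epsilon_i=\rho^{2i-1}\sqrt{\Lambda/T}$. For $\pi\in\Pi$, put $u=\sqrt\Lambda\,V_{\rm p}(\pi)\ge\sqrt{\Lambda/T}$.

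If $u\le\rho^{2k}\sqrt{\Lambda/T}$, some $\epsilon_i$ lies in $[u/\rho,\rho u]$, and Theorem 4.1 gives $Q(\pi)-Q(\hat\pi)\le12\rho u$. Otherwise $\rho u>\sqrt{\Lambda/d}\ge1$, and the same bound is trivial. To conclude, take $\pi=\pi^*$ and use $V_{\rm p}(\pi^*)^2\le1/(CT)$.

*Lower bounds.* Suppose a $k$-call learner attains $\rho v$, with $\rho\ge1$, at a level $\delta<\frac12(1-k/J)$. Define $C_j$ and $\Delta_j$ by

$$v(C_j)=\sqrt{2d/T}\,(\kappa_J\rho^2)^{j-1},\qquad \Delta_j=\rho\,v(C_j).$$

Then $C_j\le1/2$, and (2) holds provided $\Delta_J\le1/\kappa_J$. Theorem 4.2 therefore forces $\Delta_J>1/\kappa_J$, that is, $\rho^{2J-1}\kappa_J^{J}>\sqrt{T/(2d)}$. It follows that

$$\rho\,\kappa_J>\Big(\frac T{2d}\Big)^{\frac1{4J-2}} .$$

Take $J=k+1$ for part (a), and $J=2k$ for part (b).

Finally, if $k\le\log T$ and $\rho_k$ is polylogarithmic in $T$, the lower bound in (b) gives $k=\Omega(\log T/\log\log T)$. Conversely, the upper bound is polylogarithmic at $k=\lceil\log T/\log\log T\rceil$. ∎

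## C Proofs of the upper bounds

Write $\mu_t=\mu(X_t,\pi(X_t))$ and $\bar Q(\pi)=T^{-1}\sum_t\mu_t$. Symmetrization, Massart's finite class lemma and McDiarmid's inequality give, with probability at least $1-\delta/2$,

$$\sup_{\pi\in\Pi}|\bar Q(\pi)-Q(\pi)|\le2\sqrt{\frac{2\log\big(2(TK^2)^d\big)}T}+\sqrt{\frac{\log(2/\delta)}{2T}}\le4\sqrt{\frac\Lambda T}. \tag{6}$$

For the remaining bounds, condition on $X_1,\dots,X_T$. Future contexts are independent of the past, so this does not change the law of $(A_t,Y_t)$ given $X_t$ and $\mathcal H_t$. Write $\mathbb E_t$ for expectation under that law.

At most $(TK^2)^d$ action vectors need to be considered. A union bound over $2k$ events per vector, each of probability at most $\exp(-\Lambda)$, costs at most $\delta/2$.

### C.1 Proof of Theorem 4.1

Fix $\pi$ and $\gamma=\gamma_i$. Write $e=e_t(\pi)$, and let $\Gamma_t$ be the $t$-th summand of $T\hat Q_i(\pi)$.

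The inequality $y/(1+y)\le\log(1+y)$ gives $\exp(\gamma\Gamma_t)\le1+\gamma Y_t\mathbf 1\{A_t=\pi(X_t)\}/e$ when $e>0$. When $e=0$, we have $\Gamma_t=0$ almost surely. In both cases,

$$\mathbb E_t\exp(\gamma\Gamma_t)\le\exp(\gamma\mu_t).$$

We also have $\Gamma_t\ge0$, $\mathbb E_t\Gamma_t\ge\mu_t-\gamma/(e+\gamma)$ and $\mathbb E_t\Gamma_t^2\le1/(e+\gamma)$. The inequality $\exp(-y)\le1-y+y^2/2$ for $y\ge0$ then gives

$$\mathbb E_t\exp(-\gamma\Gamma_t)\le\exp\Big(-\gamma\mu_t+\frac{3\gamma^2}{2(e+\gamma)}\Big).$$

Apply Markov's inequality to the two resulting supermartingales and take the union bound. With probability at least $1-\delta/2$, for all $i$ and $\pi$,

$$\hat Q_i(\pi)-\epsilon_i\le\bar Q(\pi)\le\hat Q_i(\pi)+\epsilon_i+\frac{3\Lambda V_{\rm p}(\pi)^2}{2\epsilon_i}.$$

By the selection rule, $\bar Q(\hat\pi)\ge\hat Q_i(\pi)-\epsilon_i$ for all $i$ and $\pi$. Combining this with (6),

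$$Q(\pi)-Q(\hat\pi)\le2\epsilon_i+\frac{3\Lambda V_{\rm p}(\pi)^2}{2\epsilon_i}+8\sqrt{\frac\Lambda T}.$$

Since $V_{\rm p}(\pi)\ge T^{-1/2}$, the last term is at most $4\big(\epsilon_i+\Lambda V_{\rm p}(\pi)^2/\epsilon_i\big)$. This proves the first claim. The second follows from $\Lambda\ge d$, $V_{\rm p}(\pi^*)^2\le1/(CT)$ and $\mathcal L\le1$. ∎

### C.2 Proof of Proposition 5.1

*Step I: Number of calls.* Every policy satisfies $T^{-1/2}\le W(\pi)\le\sqrt2\,T^{-1/2}/\underline e$. Write $W_j=W(\pi_j)$. The value $W_j$ at least halves at each step before stopping, so the stopping index $i$ is at most $\log_2(\sqrt2/\underline e)$. The number of calls is $i+2\le k$.

*Step II: A deterministic inequality.* We claim that for all $\pi\in\Pi$,

$$\hat Q(\hat\pi)-\tfrac14\beta W(\hat\pi)\ge\hat Q(\pi)-\tfrac32\beta W(\pi). \tag{7}$$

If $W(\pi)\le W_i$, the stopping rule and (3) give

$$\hat Q(\hat\pi)-\frac{\beta W_{i+1}}4\ \ge\ \hat Q(\hat\pi)-\frac{\beta W_{i+1}^2}{2W_i}\ \ge\ \hat Q(\pi)-\frac{\beta W(\pi)}2 .$$

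Otherwise, let $j\le i$ be the first index with $W_j<W(\pi)$. Then $\hat Q(\pi_j)\ge\hat Q(\pi)-\beta W(\pi)/2$. For $j=0$ this holds because $\pi_0$ is greedy. For $j\ge1$ it follows from (3) and $W(\pi)\le W_{j-1}$.

The objective $F=\hat Q-\beta W$ is nondecreasing along the iteration, because $W\le W^2/(2W_a)+W_a/2$ for every $a$, with equality at $\pi_a$. Hence $F(\hat\pi)\ge F(\pi_j)\ge\hat Q(\pi)-\frac32\beta W(\pi)$, which implies (7).

*Step III: Concentration.* Let $\zeta_t=\hat\Gamma_t(\pi)-\mu_t$. Then

$$\mathbb E_t\zeta_t=0,\qquad \mathbb E_t\zeta_t^2\le\frac1{e_t(\pi)},\qquad \zeta_t^2\le\frac2{e_t(\pi)}+\frac{2\cdot\mathbf 1\{A_t=\pi(X_t)\}}{e_t(\pi)^2}.$$

It follows that $\sum_t\big(\zeta_t^2/6+\mathbb E_t\zeta_t^2/3\big)\le T^2W(\pi)^2$.

The inequality $\exp(y-y^2/6)\le1+y+y^2/3$ holds for all real $y$ (Delyon, 2009). It shows that the partial products of $\exp\big(\lambda\zeta_t-\lambda^2\zeta_t^2/6-\lambda^2\mathbb E_t\zeta_t^2/3\big)$ form a supermartingale. Therefore, for every real $\lambda$,

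$$\mathbb E\Big[\exp\Big(\lambda\sum_t\zeta_t-\lambda^2T^2W(\pi)^2\Big)\Bigm|X_1,\dots,X_T\Big]\le1 .$$

Use $\lambda=\pm\sqrt\Lambda/(T\omega_a)$ with $\omega_a=2^aT^{-1/2}$ and $a=0,\dots,k-1$. By Markov's inequality and the union bound, with probability at least $1-\delta/2$,

$$|\hat Q(\pi)-\bar Q(\pi)|\le\sqrt\Lambda\,\Big(\frac{W(\pi)^2}{\omega_a}+\omega_a\Big)\qquad\text{for all }a\text{ and }\pi .$$

Choose $a$ with $\omega_a\le W(\pi)\le2\omega_a$ and add (6). This gives $|\hat Q(\pi)-Q(\pi)|\le7\sqrt\Lambda\,W(\pi)\le\beta W(\pi)/4$ for all $\pi$, with probability at least $1-\delta$. On this event, (7) yields $Q(\hat\pi)\ge Q(\pi)-\frac74\beta W(\pi)$. ∎
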